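# A Short Proof of the Bayesian Regret Bound for Thompson Sampling in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the Bayesian regret bound of Moradipari, Pedramfar, Shokrian Zini and Aggarwal for Thompson Sampling in time-inhomogeneous reinforcement learning. Instead of constructing surrogate environments, we resample the layers of the true environment one at a time and compare the resulting episodes in Hellinger distance. Under the same assumptions, the regret over $L$ episodes and $T$ steps is at most $c_L\sqrt{T\log K(\varepsilon)}+L\varepsilon$, where $K(\varepsilon)$ is the size of the smallest $\varepsilon$-value partition and $c_L\to0$. Their theorem, including the rate $\widetilde O(\lambda\sqrt{d_{l_1}T})$, follows directly.

## 1 Introduction

In Bayesian reinforcement learning (RL), an agent acts repeatedly in a Markov decision process (MDP) drawn from a known prior, and must collect reward while learning which MDP it faces. Thompson Sampling (TS) does this by drawing an MDP from the posterior before each episode and following the optimal policy of that draw.

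For general state and action spaces, Moradipari et al. [10, Theorem 3] bound the Bayesian regret of TS by
$$2\lambda\sqrt{T\log K_{\rm surr}(\varepsilon)}+L\varepsilon+T_0 .$$
Here $\lambda$ is the value diameter, $K_{\rm surr}(\varepsilon)$ counts the cells of a partition of the environments, and $T_0$ is a constant. Their proof builds a surrogate environment in every cell and derives an exact layer-by-layer formula for the information gained about it. It then introduces $\lambda$ through Pinsker's inequality and takes a limit using a two-variable form of Doob's consistency theorem.

Our proof needs none of these four steps. It rests on two observations.

First, suppose we replace the first $j$ layers of the true environment by a fresh posterior draw. Given the history and the remaining layers, the episode keeps its law and becomes independent of the true cell. The resulting divergence is therefore a conditional mutual information *by definition*, and there is nothing to compute.

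Second, the regret of TS behaves like a covariance. With a single layer, it is exactly the posterior covariance between the optimal policy and the mean reward, integrated over actions. One factor is controlled by the information gain, and the other vanishes as the posterior concentrates. The leading constant thus tends to zero, so $\lambda$ never has to be tracked.

The argument also applies to every value partition, whereas [10] requires the layers to be independent within each cell.

**Related work.** Bounding the regret of TS by information gain, and the total gain by an entropy, is due to Russo and Van Roy [11]. Dong and Van Roy [1] took the cell of a partition as the learning target, and Hao and Lattimore [6] introduced value partitions for MDPs. Occupancy ratios and changes of measure in Hellinger distance appear in Foster et al. [4], and the former also in [6].

The closest work is [10], which to our knowledge contains the only earlier proof of the general theorem. We take from it the idea of controlling occupancy ratios by posterior consistency, and implement that idea with Doob's martingale argument [2]. Swapping one layer at a time underlies the simulation lemma [8], and resampling coordinates is familiar from the Efron–Stein inequality [3]. Subtracting a baseline from an importance-weighted return is standard in off-policy evaluation [7]. Our contribution is to combine these devices through the two observations above.

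Another line of work treats structured models. Li and Luo [9] study linear mixture MDPs. Goo and Hong [5] prove finite-sample minimax rates for tabular and linear mixture MDPs under arbitrary priors. These results do not give a bound in terms of value partitions on general spaces.

| Reference | Setting | Leading term | Comments |
|---|---|---|---|
| [5] | Tabular | $\widetilde O(\sqrt{SAH^3L})$ | Uniform over priors |
| [10] | General | $2\lambda\sqrt{T\log K_{\rm surr}(\varepsilon)}$ | Assumptions 1 and 2 |
| This paper | General | $c_L\sqrt{T\log K(\varepsilon)}$ | Assumptions 1 and 2; $c_L\to0$ and $K\le K_{\rm surr}$ |

## 2 Preliminaries

### 2.1 Finite-horizon MDP

We work in the model of [10]. The state and action spaces carry probability measures $\mu_{\mathcal S}$ and $\mu_{\mathcal A}$. An environment is a sequence of layers
$$\mathcal E=(\mathcal E_1,\dots,\mathcal E_H)\in\Theta=\prod_{h=1}^H(\Theta_h^P\times\Theta_h^R),\qquad \mathcal E_h=(P_h,R_h).$$
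For each state-action pair, $P_h$ gives the $\mu_{\mathcal S}$-density of the next state, and $R_h$ gives the Lebesgue density of a reward in $[0,1]$. As usual, densities are jointly measurable in all their arguments, and regular conditional distributions are assumed to exist.

**Agent, policy and history.** A policy $\pi$ in the given class $\Pi$ consists of $\mu_{\mathcal A}$-densities $\pi_h(a|s)$. Every episode starts at a fixed state $s_1$. The record of episode $\ell$, played with policy $\pi^\ell$, and the history before it are
$$\mathcal H_\ell=(\pi^\ell,s_1,a_1,r_1,\dots,s_H,a_H,r_H),\qquad \mathcal D_\ell=(\mathcal H_1,\dots,\mathcal H_{\ell-1}).$$
Recording $\pi^\ell$ does not affect the posterior, since the agent generates it from past data and its own randomness.

**Value and state occupancy functions.** Let $V^{\mathcal E}_{h,\pi}(s)$ and $Q^{\mathcal E}_{h,\pi}(s,a)$ be the expectations of $r_h+\dots+r_H$ when starting in layer $h$ from $s$ and from $(s,a)$. Put $V^{\mathcal E}_{H+1,\pi}=0$ and $V^{\mathcal E}_\pi=V^{\mathcal E}_{1,\pi}(s_1)$. We fix a measurable choice $\pi^*_{\mathcal E}\in\Pi$ of optimal policy.

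Let $d^{\mathcal E}_{h,\pi}$ be the density of $(s_h,a_h)$ with respect to $\mu_h$, where $\mu_1=\delta_{s_1}\otimes\mu_{\mathcal A}$ and $\mu_h=\mu_{\mathcal S}\otimes\mu_{\mathcal A}$ for $h\ge2$. Using $\delta_{s_1}$ in the first layer only weakens the hypotheses of [10]. We keep its standing assumption that, for some $M<\infty$,
$$d^{\mathcal E}_{h,\pi}\le M\qquad\text{for all }h,\ \pi\in\Pi,\ \mathcal E\in\Theta .$$

### 2.2 Bayesian regret

From now on, $\mathcal E$ is the true environment, drawn from the prior, and $\pi^*=\pi^*_{\mathcal E}$. TS takes $\pi^\ell$ to be the optimal policy of a fresh draw from $\mathbb P(\mathcal E\in\cdot\mid\mathcal D_\ell)$. Its Bayesian regret over $T=LH$ steps is
$$\mathfrak{BR}_L=\sum_{\ell=1}^L\Delta_\ell,\qquad \Delta_\ell=\mathbb E\big[V^{\mathcal E}_{\pi^*}-V^{\mathcal E}_{\pi^\ell}\big]\le H .$$

### 2.3 Notations

We write $\mathbb E_\ell=\mathbb E[\,\cdot\mid\mathcal D_\ell]$, $\|X\|_2=(\mathbb EX^2)^{1/2}$, and
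$$\|\pi-\pi'\|=\sum_h\int|\pi_h-\pi'_h|\,d\mu_h .$$

The conditional mutual information $\mathbb I(X;Y\mid Z)$ is $D_{\rm KL}(p\|q)$, where $p$ is the law of $(Z,X,Y)$, and $q$ keeps the laws of $(Z,X)$ and $(Z,Y)$ but makes $X$ and $Y$ independent given $Z$. We use the chain rule, data processing, and the bound $\mathbb I(X;Y\mid Z)\le\log K$ when $X$ takes $K$ values.

If $X$ and $Y$ have densities $p$ and $q$ with respect to a common measure, put $\mathrm{Hel}(X,Y)=(\int(\sqrt p-\sqrt q)^2)^{1/2}$. This is a metric on laws. It does not increase when one map is applied to both variables, and $\mathrm{Hel}^2\le D_{\rm KL}$. Writing $p-q=(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$ and applying Cauchy–Schwarz gives
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le\big(\|f(X)\|_2+\|f(Y)\|_2\big)\,\mathrm{Hel}(X,Y).\tag{1}$$

## 3 Bayesian RL problems

**Definition 1.** A *Bayesian RL problem* is the model of Section 2 with a prior under which $\mathcal E_1,\dots,\mathcal E_H$ are independent.

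In such a problem, **the layers remain independent given $\mathcal D_\ell$**. To see this, reveal the history one entry at a time. Each entry is generated from earlier entries, fresh randomness and at most one layer. Conditioning on it therefore changes at most one factor of the product law.

## 4 Hybrid environments

We first recall the complexity measures used in [10].

**Definition 2.** Let $N^P_h(\gamma)$ and $N^R_h(\gamma)$ be the $\gamma$-covering numbers of $\Theta^P_h$ and $\Theta^R_h$ in the distance $l_1(P,P')=\sup_{s,a}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1$. The *$l_1$-dimension* is $d_{l_1}=\sum_hd_{l_1,h}$, where
$$d_{l_1,h}=\limsup_{\gamma\to0}\frac{\log N^P_h(\gamma)}{\log(1/\gamma)}+\limsup_{\gamma\to0}\frac{\log N^R_h(\gamma)}{\log(1/\gamma)} .$$

**Definition 3.** A finite measurable partition of $\Theta$ is an *$\varepsilon$-value partition* if $V^{\mathcal G}_{\pi^*_{\mathcal G}}-V^{\mathcal G'}_{\pi^*_{\mathcal G}}\le\varepsilon$ whenever $\mathcal G$ and $\mathcal G'$ share a cell. Let $K(\varepsilon)$ be the least size of such a partition.

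The number $K_{\rm surr}(\varepsilon)$ of [10] is the same minimum restricted to partitions whose cells preserve independence across layers. Hence $K(\varepsilon)\le K_{\rm surr}(\varepsilon)$.

**Lemma 1.** *With $\gamma=\varepsilon/(2H^2)$, we have $K(\varepsilon)\le\prod_hN^P_h(\gamma)N^R_h(\gamma)$.*

This estimate is essentially [10, Lemma 1], and we include its proof in Appendix A.

Now fix an episode $\ell$ and an $\varepsilon$-value partition, and let $\zeta$ be the cell containing $\mathcal E$. Using fresh randomness, draw
$$\mathcal E'\sim\mathbb P(\mathcal E\in\cdot\mid\mathcal D_\ell),\qquad \hat{\mathcal E}\sim\mathbb P(\mathcal E\in\cdot\mid\mathcal D_\ell,\zeta),$$
and set $\hat\pi=\pi^*_{\hat{\mathcal E}}$. Given $\mathcal D_\ell$, the three objects $(\mathcal E,\hat\pi)$, $\mathcal E'$ and $\pi^\ell$ are independent, and the policies $\hat\pi$, $\pi^\ell$ and $\pi^*$ have the same law.

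For $0\le j\le H$, define the *hybrid environment*
$$\mathcal E^{(j)}=(\mathcal E'_1,\dots,\mathcal E'_j,\mathcal E_{j+1},\dots,\mathcal E_H)\in\Theta,$$
and let $\mathcal H^{(j)}$ be the record of a fresh episode of $\pi^\ell$ in $\mathcal E^{(j)}$. Finally, put
$$Z_j=(\mathcal D_\ell,\mathcal E_{j+1},\dots,\mathcal E_H),\qquad I_{\ell,j}=\mathbb I(\zeta;\mathcal H_\ell\mid Z_j).$$
Since $Z_0$ determines $\zeta$, we have $I_{\ell,0}=0$.

**Lemma 2.** *(a) The regret of episode $\ell$ satisfies $\Delta_\ell\le\varepsilon+\mathbb E\big[V^{\mathcal E^{(0)}}_{\hat\pi}-V^{\mathcal E^{(H)}}_{\hat\pi}\big]$.*

*(b) For $0\le j\le h\le H$, the pairs $(Z_h,\mathcal H^{(j)})$ and $(Z_h,\mathcal H_\ell)$ have the same law, and*
$$\mathrm{Hel}\big((Z_h,\hat\pi,\mathcal H^{(j)}),\,(Z_h,\hat\pi,\mathcal H_\ell)\big)\le\sqrt{I_{\ell,j}} .$$

The proof is in Appendix B.

## 5 Bayesian regret bounds for Thompson Sampling

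### 5.1 General Bayesian regret bound

**Definition 4.** Let $\lambda_{\mathcal E}$ be the largest oscillation of $V^{\mathcal E}_{h,\pi^*}$ over states, maximized over $h$, plus the largest width of the support of a reward law of $\mathcal E$. The *value diameter* is $\lambda=(\mathbb E\lambda_{\mathcal E}^2)^{1/2}$.

Reward laws have densities, so $\lambda>0$. We use nothing else about $\lambda$. The following two assumptions are those of [10].

**Assumption 1.** Some sequence of measurable estimators, computed from $\mathcal D_\ell$, converges almost surely to $\mathcal E$ in the separable metric space $\Theta$.

**Assumption 2.** For every $h$, the density $d^*_h:=d^{\mathcal E}_{h,\pi^*}$ is positive $(\mathbb P\otimes\mu_h)$-almost everywhere.

**Theorem 3.** *For every Bayesian RL problem satisfying Assumptions 1 and 2, there is a sequence $c_L\to0$ such that, for all $L\ge1$ and all $\varepsilon>0$ with $K(\varepsilon)<\infty$,*
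$$\mathfrak{BR}_L\le c_L\sqrt{T\log K(\varepsilon)}+L\varepsilon .\tag{2}$$
*In particular, for a constant $T_0$ depending on neither $T$ nor $\varepsilon$,*
$$\mathfrak{BR}_L\le\lambda\sqrt{T\log K_{\rm surr}(\varepsilon)}+L\varepsilon+T_0 .\tag{3}$$
*If $0<d_{l_1}<\infty$, then for all sufficiently large $T$,*
$$\mathfrak{BR}_L\le\lambda\sqrt{d_{l_1}T\log T}.\tag{4}$$
*When $d_{l_1,h}=d_{\rm hom}$ for all $h$, the last bound equals $\lambda\sqrt{Hd_{\rm hom}T\log T}$.*

**Remark 1.** This contains all of [10, Theorem 3]. That paper takes $\Theta$ convex, and a segment has dimension one. There, $d_{l_1}=0$ therefore forces a single environment and zero regret.

**Remark 2.** The proof of (2) does not use reward densities, so the theorem extends to deterministic rewards whenever $\lambda>0$. If $\lambda=0$ in that extension, (3) still holds with $T_0$ depending on $\varepsilon$, because Lemmas 5 and 7 give $\Delta_\ell\to0$.

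The full proof is in Appendix C. We telescope Lemma 2(a) along the hybrids and write each increment as the change in the mean of one test function. Inequality (1) and Lemma 2(b) then give
$$\Delta_\ell\le\varepsilon+4\eta_\ell\sum_{j=1}^H\sqrt{I_{\ell,j}},\tag{5}$$
where $\eta_\ell$ bounds the norm of the test function and does not depend on the partition. The information terms are summed by the chain rule. The two assumptions serve only to show that $\eta_\ell\to0$.

### 5.2 Applications

Any estimate of $d_{l_1}$ for a particular model can be inserted into (4). Since eventually $c_L\le\sqrt H$, inequality (2) also has the following consequence.

**Corollary 4.** *Under Assumptions 1 and 2, for all sufficiently large $T$,*
$$\mathfrak{BR}_L\le\inf_{\varepsilon>0}\Big(\sqrt{HT\log K_{\rm surr}(\varepsilon)}+L\varepsilon\Big).$$

This is the rate proposed in [10, Conjecture 7]. The conjecture asks for it at every $T$, which we do not prove.

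## 6 Conclusions

We have derived the regret bound of [10] from a resampling of the layers, one Hellinger inequality and martingale convergence. The proof removes the independence condition on the partition and shows that any positive constant can replace the value diameter.

**Limitations:** As in [10], the guarantee is asymptotic for a fixed prior. We give no rate for $c_L$, and $T_0$ may be large. The result therefore does not conflict with minimax lower bounds, in which the prior may change with $T$.

## References

[1] S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

[2] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, CNRS, 1949.

[3] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[4] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

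[5] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[6] B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. *NeurIPS*, 2022.

[7] N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

[8] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[9] Y. Li and Z.-Q. Luo. Prior-dependent analysis of posterior sampling reinforcement learning with function approximation. *AISTATS*, 2024.

[10] A. Moradipari, M. Pedramfar, M. Shokrian Zini and V. Aggarwal. Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. *NeurIPS*, 2023. arXiv:2310.20007.

[11] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

## A Proof of Lemma 1

Make the covering balls of each $\Theta^P_h$ and $\Theta^R_h$ disjoint, and take the product partition. Within a cell, corresponding kernels are at distance at most $2\gamma$. Pass from one environment of the cell to another by changing one layer at a time. Changing layer $h$ moves $Q_{h,\pi}$ by at most $2\gamma+2\gamma(H-1)=2\gamma H$. By Lemma 6, the value of any policy moves by at most $2\gamma H^2=\varepsilon$ in total. ∎

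## B Proof of Lemma 2

(a) The environments $\hat{\mathcal E}$ and $\mathcal E$ have the same law and share a cell, so
$$\mathbb EV^{\mathcal E}_{\pi^*}=\mathbb EV^{\hat{\mathcal E}}_{\hat\pi}\le\varepsilon+\mathbb EV^{\mathcal E}_{\hat\pi}.$$
Also, $(\mathcal E,\pi^\ell)$ and $(\mathcal E',\hat\pi)$ have the same law, so $\mathbb EV^{\mathcal E}_{\pi^\ell}=\mathbb EV^{\mathcal E'}_{\hat\pi}$. Subtracting gives the claim.

(b) Since $Z_h$ is a function of $Z_j$, it suffices to treat $h=j$. Condition on $Z_j$. By posterior independence of the layers, $(\mathcal E^{(j)},\pi^\ell)$ has the same law as $(\mathcal E,\pi^\ell)$. Its remaining randomness comes from $(\mathcal E',\pi^\ell)$, so it is independent of $\hat\pi$.

Thus, given $Z_j$, the record $\mathcal H^{(j)}$ has the law of $\mathcal H_\ell$ and is independent of $\hat\pi$. By the definition of conditional mutual information,
$$D_{\rm KL}\big(\mathrm{Law}(Z_j,\hat\pi,\mathcal H_\ell)\,\big\|\,\mathrm{Law}(Z_j,\hat\pi,\mathcal H^{(j)})\big)=\mathbb I(\hat\pi;\mathcal H_\ell\mid Z_j)\le I_{\ell,j}.$$
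The inequality is data processing, because $\hat\pi$ is generated from $(\mathcal D_\ell,\zeta)$ and fresh randomness. Now use $\mathrm{Hel}^2\le D_{\rm KL}$. ∎

## C Proof of Theorem 3

Take an $\varepsilon$-value partition with $K(\varepsilon)$ cells, and fix $\ell$. For a fixed policy $\pi$, let $\bar d_{h,\pi}=\mathbb E_\ell\, d^{\mathcal E}_{h,\pi}$ be its posterior mean occupancy. Random policies are substituted after this expectation is taken. Put
$$m_h=\mathbb E_\ell\,\bar d_{h,\pi^\ell}=\mathbb E_\ell\,\bar d_{h,\hat\pi},\qquad w_h=\bar d_{h,\hat\pi}/m_h .$$
Where $m_h=0$, both $\bar d_{h,\pi^\ell}$ and $\bar d_{h,\hat\pi}$ vanish almost everywhere, and we set all ratios to zero. Define
$$\delta_\ell=\mathbb E\|\pi^\ell-\pi^*\|,\qquad \chi_\ell=\max_h\mathbb E\int\frac{(\bar d_{h,\pi^\ell}-m_h)^2}{m_h}\,d\mu_h,\qquad \eta_\ell=H\big(\sqrt{\chi_\ell}+\sqrt{M\delta_\ell}\big).$$
These three numbers do not depend on the partition.

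**Step 1: the test function.** Fix $h\ge1$, and let $X_j=(Z_h,\hat\pi,\mathcal H^{(j)})$ for $j\in\{h-1,h\}$. Consider two functions of such a triple, with $\pi^\ell,s_h,a_h,r_h,s_{h+1}$ read from its record:
$$g=w_h(s_h,a_h)\big(r_h+V^{\mathcal E}_{h+1,\hat\pi}(s_{h+1})\big),\qquad b=r_h+V^{\mathcal E}_{h+1,\pi^\ell}(s_{h+1}).$$
They are well defined because $V^{\mathcal E}_{h+1,\pi}$ depends only on the layers contained in $Z_h$.

Condition on $(\mathcal D_\ell,\mathcal E,\hat\pi,\mathcal E'_h)$. This fixes $w_h$ and layers $h,\dots,H$ of $\mathcal E^{(j)}$. The earlier layers of $\mathcal E^{(j)}$ and the policy $\pi^\ell$ remain independent, with their posterior laws. Hence $(s_h,a_h)$ in $\mathcal H^{(j)}$ has conditional density $m_h$, and $d^{\mathcal E^{(j)}}_{h,\hat\pi}$ has conditional mean $\bar d_{h,\hat\pi}=m_hw_h$. Therefore
$$\mathbb Eg(X_j)=\mathbb E\int m_hw_h\,Q^{\mathcal E^{(j)}}_{h,\hat\pi}\,d\mu_h=\mathbb E\int d^{\mathcal E^{(j)}}_{h,\hat\pi}\,Q^{\mathcal E^{(j)}}_{h,\hat\pi}\,d\mu_h .$$

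The baseline $b$ does not involve $\hat\pi$, so $\mathbb Eb(X_{h-1})=\mathbb Eb(X_h)$ by Lemma 2(b). The two hybrids differ only in layer $h$. With $f=g-b$, Lemma 6 gives
$$\mathbb E\big[V^{\mathcal E^{(h-1)}}_{\hat\pi}-V^{\mathcal E^{(h)}}_{\hat\pi}\big]=\mathbb Ef(X_{h-1})-\mathbb Ef(X_h).\tag{6}$$

**Step 2: its norm.** Since $0\le r_h+V^{\mathcal E}_{h+1,\hat\pi}\le H$,
$$|f|\le H\,|w_h(s_h,a_h)-1|+\big|V^{\mathcal E}_{h+1,\hat\pi}(s_{h+1})-V^{\mathcal E}_{h+1,\pi^\ell}(s_{h+1})\big| .$$
Evaluate this at $X_j$ for $j\in\{h-1,h\}$. The first term has second moment at most $H^2\chi_\ell$, because $(s_h,a_h)$ has conditional density $m_h$, and $\hat\pi$ has the law of $\pi^\ell$ given $\mathcal D_\ell$.

The second term is at most $H$. By Lemma 7 in the environment $\mathcal E^{(j)}$, its mean is at most $HM\,\mathbb E\|\pi^\ell-\hat\pi\|=HM\delta_\ell$. Its second moment is thus at most $H^2M\delta_\ell$. Together, these bounds give $\|f(X_j)\|_2\le\eta_\ell$.

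**Step 3: summation.** Lemma 2(b) and the triangle inequality give
$$\mathrm{Hel}(X_{h-1},X_h)\le\sqrt{I_{\ell,h-1}}+\sqrt{I_{\ell,h}} .$$
By (1), the increment (6) is at most $2\eta_\ell(\sqrt{I_{\ell,h-1}}+\sqrt{I_{\ell,h}})$. Summing over $h$, with Lemma 2(a) and $I_{\ell,0}=0$, proves (5).

For each $j$, the chain rule gives
$$\sum_{\ell=1}^LI_{\ell,j}=\mathbb I(\zeta;\mathcal D_{L+1}\mid\mathcal E_{j+1},\dots,\mathcal E_H)\le\log K(\varepsilon).$$
Summing (5) over $\ell$ and applying Cauchy–Schwarz yields (2) with
$$c_L=4\Big(\frac HL\sum_{\ell=1}^L\eta_\ell^2\Big)^{1/2}.$$
Lemma 5 below shows that $\eta_\ell$ is bounded and tends to zero. Hence $c_L\to0$.

**The remaining statements.** Choose $L_0$ such that $c_L\le\lambda$ for all $L>L_0$. For $L\le L_0$ the regret is at most $HL_0$, so (3) holds with $T_0=HL_0$.

If $d_{l_1}<\infty$, Lemma 1 gives $\log K(1/L)\le(d_{l_1}+o(1))\log(2HT)$. Taking $\varepsilon=1/L$ in (2) shows that $\mathfrak{BR}_L=o(\sqrt{T\log T})$, which implies (4). In the homogeneous case, $d_{l_1}=Hd_{\rm hom}$. ∎

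## D Bounding $\eta_\ell$

**Lemma 5.** *We have $\delta_\ell\le2H$ and $\chi_\ell\le M$. Under Assumptions 1 and 2, both sequences tend to zero.*

*Proof.* The first bound holds because policies are probability densities. For the second, fix $h$ and let $v=\mathbb E_\ell(\bar d_{h,\pi^\ell}-m_h)^2$. Then $v\le\mathbb E_\ell\,\bar d_{h,\pi^\ell}^{\,2}\le Mm_h$, so $v/m_h\le M$.

By Assumption 1, $\mathcal E$ is almost surely a measurable function of the infinite history. Lévy's upward theorem states that $\mathbb E[X\mid\mathcal F_\ell]\to\mathbb E[X\mid\mathcal F_\infty]$ in $L^1$ for any integrable $X$ and any filtration. Applied under $\mathbb P\otimes\mu_h$, with $\mathcal F_\ell$ generated by $(\mathcal D_\ell,s,a)$, it gives
$$\mathbb E_\ell\,\pi^*_h\to\pi^*_h\quad\text{and}\quad\mathbb E_\ell\, d^*_h\to d^*_h\qquad\text{in }L^1(\mathbb P\otimes\mu_h).$$
Since $\pi^\ell$ and $\pi^*$ have the same law given $\mathcal D_\ell$,
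$$\delta_\ell\le2\,\mathbb E\|\pi^*-\mathbb E_\ell\,\pi^*\|\to0 .$$

Lemma 7 now shows that $d^{\mathcal E}_{h,\pi^\ell}-d^*_h\to0$ in $L^1$. The conditional expectations of this difference given $(\mathcal D_\ell,\pi^\ell)$ and given $\mathcal D_\ell$ are $\bar d_{h,\pi^\ell}-\mathbb E_\ell d^*_h$ and $m_h-\mathbb E_\ell d^*_h$. Conditional expectation is an $L^1$ contraction, so $\bar d_{h,\pi^\ell}$ and $m_h$ both converge to $d^*_h$ in $L^1$.

It follows that $v\le M\,\mathbb E_\ell|\bar d_{h,\pi^\ell}-m_h|\to0$ in $L^1$. By Assumption 2, the limit of $m_h$ is positive almost everywhere, so $v/m_h\to0$ in measure. Bounded convergence gives $\chi_\ell\to0$. ∎

## E Useful lemmas

**Lemma 6.** *If $\mathcal G,\mathcal G'\in\Theta$ differ only in layer $h$, then for every $\pi\in\Pi$,*
$$V^{\mathcal G}_\pi-V^{\mathcal G'}_\pi=\int d^{\mathcal G}_{h,\pi}\big(Q^{\mathcal G}_{h,\pi}-Q^{\mathcal G'}_{h,\pi}\big)\,d\mu_h\qquad\text{and}\qquad d^{\mathcal G}_{h,\pi}=d^{\mathcal G'}_{h,\pi}.$$

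*Proof.* The value is the mean of $r_1+\dots+r_{h-1}$ plus $\int d_{h,\pi}Q_{h,\pi}\,d\mu_h$. Both this mean and $d_{h,\pi}$ depend only on the layers before $h$. ∎

**Lemma 7.** *Let $\mathcal G\in\Theta$ and $\pi,\pi'\in\Pi$, and let $\mathbb E^{\mathcal G}_\pi$ denote expectation over an episode of $\pi$ in $\mathcal G$. For every $h$,*
$$\int\big|d^{\mathcal G}_{h,\pi}-d^{\mathcal G}_{h,\pi'}\big|\,d\mu_h\le M\|\pi-\pi'\|,\qquad \mathbb E^{\mathcal G}_\pi\big|V^{\mathcal G}_{h,\pi}(s_h)-V^{\mathcal G}_{h,\pi'}(s_h)\big|\le HM\|\pi-\pi'\| .$$

*Proof.* Let one agent follow $\pi$. In layer $k$, start a second agent from the same state and let it follow $\pi'$. While they agree, couple their actions maximally and give them the same rewards and transitions. Each state of the first agent has density at most $M$, so the probability that they ever disagree is at most
$$\frac12\sum_{i\ge k}\mathbb E^{\mathcal G}_\pi\big\|\pi_i(\cdot|s_i)-\pi'_i(\cdot|s_i)\big\|_1\le\frac M2\|\pi-\pi'\| .$$
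Taking $k=1$ gives the first bound. Taking $k=h$ gives the second, since the two returns differ by at most $H$ and coincide when the agents never disagree. ∎
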